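# Convergence and Inconsistency of Adaptive Nested Sequential Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive estimator of Broadie, Du, and Moallemi divides a nested simulation budget between new scenarios and further inner samples by comparing running estimates of bias and variance. We ask whether it converges to the probability of a large loss, assuming normal inner samples with known variances and a fixed epoch length. In general it does not. For certain mixtures of two normal loss distributions, the inner sample size stays bounded and the estimate is eventually at most about half the true probability. This occurs with positive probability, and with probability tending to one as the initial number of scenarios grows.

The cause is a sign change in the mean of the bias estimate. If that mean keeps one strict sign, the estimator is strongly consistent. If also the normalized loss density is continuously differentiable near the threshold, with nonzero value and slope there, a central limit theorem holds. The bias estimate is then asymptotically about −3.45 times the true bias, whatever the problem. A small modification removes the sign condition and, under the same density condition, matches the asymptotic error of the optimally tuned threshold estimator.

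## 1. Introduction

A nested simulation estimates the probability of a large loss by generating scenarios and then valuing the portfolio in each one by inner sampling. Broadie, Du, and Moallemi (2011), hereafter BDM, give each inner sample to the scenario with the smallest *error margin*. This leaves open how many scenarios to generate. The best number depends on unknown constants, and a poor choice is costly.

Their Adaptive estimator makes this choice during the run. It adds scenarios when the estimated variance dominates, and inner samples when the estimated bias dominates. It is the estimator they propose for practical use, and they present it as a heuristic. Their theory concerns a simpler Threshold estimator with parameters fixed in advance.

We ask where the feedback in the Adaptive estimator leads. All results assume normal inner samples with known variances and a fixed epoch length. Our contributions are as follows:

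1. *We show that the estimator can be inconsistent.*

   Lightly and heavily sampled scenarios can contribute opposite signs to the bias estimate. The algorithm can then lock onto an amount of inner sampling at which the estimated bias is zero, although the true bias is not. Theorem 1 describes this trap and proves consistency when the mean bias estimate keeps one strict sign. Theorem 2 gives examples for every loss probability.

2. *We find the limit law when the trap is absent.*

   Under the sign condition and a local density condition, the error is asymptotically normal at scale $(\log k/k)^{2/5}$, where $k$ is the budget. The bias estimate has the wrong sign and is too large by the factor $48G/\pi^2-1\approx3.45$, where $G$ is Catalan's constant. This raises the asymptotic mean squared error (MSE) by about 34%.

3. *We repair the algorithm.*

   One extra step gives consistency without the sign condition. Under the density condition, rescaling the bias estimate attains the MSE of the optimally tuned Threshold estimator. Correcting the output improves on that benchmark and gives asymptotically valid confidence intervals.

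Section 1.1 reviews earlier work, and Section 2 defines the algorithm. Sections 3, 4, and 5 take up the three contributions in turn. Section 6 concludes, and the proofs are in the Appendix.

### 1.1. Literature Review

Gordy and Juneja (2010) derive the optimal allocation for uniform inner sampling. Zhang, Liu, and Wang (2022) estimate that allocation by the bootstrap. The closest work to ours is BDM, who prove an MSE bound of order $k^{-4/5+\epsilon}$ for the Threshold estimator. We know of no earlier convergence result for their Adaptive estimator.

Giles and Haji-Ali (2019) combine non-uniform inner sampling with multilevel Monte Carlo and obtain MSE of order $k^{-1}\log^2k$; see also Haji-Ali, Spence, and Teckentrup (2022). Those are different estimators, and we do not improve on their rate. Our subject is the automatic balancing of bias and variance.

Several of our ideas have precedents. Describing an index rule through its running extreme value is familiar from Weber (1992), and Ouhamma et al. (2021) use it for sign identification. The accumulation of scenarios at a critical level resembles the evolution model of Guiol, Machado, and Schinazi (2011). Lyness (1983) discusses how automatic quadrature is misled by its own error estimate. The failure found here is stable under perturbation of the problem and persists for an unlimited budget.

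## 2. Problem Formulation

Scenarios $\omega_1,\omega_2,\ldots$ are i.i.d. In scenario $\omega_i$ the inner samples $\hat Z_{i,j}$ have mean $L(\omega_i)$ and standard deviation $\sigma_i$. The target is $\alpha=\mathsf P(L\ge c)$. Define

$$\mu_i=\frac{L(\omega_i)-c}{\sigma_i},\qquad S^{(i)}_m=\sum_{j=1}^m\frac{\hat Z_{i,j}-c}{\sigma_i}.$$

A scenario with $m_i$ samples has error margin $|S^{(i)}_{m_i}|$.

**Assumption 1.** *Given the scenarios, the inner samples are independent and normal, and the $\sigma_i$ are known. Further, $\mathsf P(\mu=0)=0$ and $0<\alpha<1$.*

Write $v_0=\alpha(1-\alpha)$ and $\psi(m,s)=\mathbb I_{\{s\ge0\}}-\Phi(s/m^\theta)$. With $n$ scenarios, the estimates of the loss probability, bias, and variance are

$$\hat\alpha=\frac1n\sum_{i=1}^n\mathbb I_{\{S^{(i)}_{m_i}\ge0\}},\qquad \hat B=\frac1n\sum_{i=1}^n\psi\big(m_i,S^{(i)}_{m_i}\big),\qquad \hat V=\frac{\bar\alpha(1-\bar\alpha)}n,$$

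where $\bar\alpha=\hat\alpha-\hat B$.

The normal approximation by which BDM derive $\hat B$ gives $\theta=1/2$. The formula displayed in their December 2010 revision has $\theta=0$, apparently a misprint. Section 3 covers both values. Elsewhere we take $\theta=1/2$.

**Algorithm 1 (Adaptive).** Generate $n^0$ scenarios with $m^0$ samples each. Then repeat the following *epoch*.

1. If $k$ samples have been drawn so far, set
$$n'=\left\lfloor\min\left\{\max\left\{n\Big(\frac{r^2\hat V}{4\hat B^2}\Big)^{1/5}\Big(1+\frac{\tau_e}k\Big)^{4/5},\,n\right\},\,n+\tau_e\right\}\right\rfloor .$$
2. Generate $n'-n$ new scenarios.
3. Draw $\tau_e$ samples one at a time. If some scenario has fewer than $m^0$ samples, sample one with the fewest. Otherwise sample one with the smallest error margin; we call this a *margin step*.

This is Algorithm 4 of BDM when $r=1$, which we assume until Section 5. We fix three conventions:

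- Ties go to the oldest scenario.
- If $\hat B=0$, then $n'=n+\tau_e$.
- The first epoch has the full length $\tau_e$, so every scenario has a sample at the end of each epoch.

The output for budget $k$ is taken at the end of the last epoch completed within the budget. Limits are as $k\to\infty$ with $(m^0,n^0,\tau_e)$ fixed.

## 3. Consistency

### 3.1. Bias Profiles

We measure the effort spent on a scenario by a *level* $g\in\{1-m^0,\ldots,-1\}\cup[0,\infty)$. Define

$$T(g)=\min\{m\ge m^0:|S_m|\ge g\}\quad(g\ge0),\qquad T(g)=m^0+g\quad(g<0).$$

The levels $g\le0$ represent the initial samples. Stopping every scenario at $T(g)$ gives the Threshold estimator, with $m^0$ initial samples. Its true bias, mean estimated bias, and expected work per scenario are

$$a(g)=\mathsf P(S_{T(g)}\ge0)-\alpha,\qquad b(g)=\mathsf E\,\psi(T(g),S_{T(g)}),\qquad \bar m(g)=\mathsf E\,T(g).$$

The functions $a$ and $b$ are continuous on $[0,\infty)$.

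**Theorem 1.** *Suppose that Assumption 1 holds, that $\theta\in\{0,1/2\}$, and that $b$ has one strict sign on the levels $g\le0$.*

*(i) If $b$ has no zero, then $\hat\alpha\to\alpha$ and $\hat B\to0$ almost surely.*

*(ii) Suppose that $b(\Gamma)$ has the opposite strict sign for some $\Gamma>0$, and let $\gamma^*$ be the first zero of $b$. Then there is an event of positive probability on which*

$$\limsup k/n\le\bar m(\Gamma)<\infty$$

*and all limit points of $\hat\alpha-\alpha$ lie in $a([\gamma^*,\Gamma])$. Its probability tends to one as $n^0\to\infty$. If $\gamma^*$ is the only zero in $[0,\Gamma]$, then $\hat\alpha\to\alpha+a(\gamma^*)$ on this event.*

The mechanism is as follows. For large $n$, Step 1 acts as a switch. It adds scenarios when $|n\hat B|$ is below $\frac12\sqrt{n\bar\alpha(1-\bar\alpha)}$ and refines existing ones otherwise.

Suppose that new scenarios push $n\hat B$ upward. To refine past $\gamma^*$, the algorithm must carry $n\hat B$ down through a band of width of order $\sqrt n$. Inside that band it only adds scenarios, which push $n\hat B$ back up. The chances of crossing against this drift are summable in $n$.

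### 3.2. An Inconsistent Example

**Theorem 2.** *Fix $\theta\in\{0,1/2\}$, $m^0\ge1$, $\alpha\in(0,1)$, and $\eta\in(0,1/2)$. There is a problem satisfying Assumption 1, with $\sigma\equiv1$ and $L$ a mixture of two normal distributions, such that $\mathsf P(L\ge c)=\alpha$ and, for all $n^0$ and $\tau_e$,*

$$\mathsf P\Big(\limsup\hat\alpha\le(\tfrac12+\eta)\alpha\ \text{ and }\ \limsup k/n<\infty\Big)>0 .$$

*This probability tends to one as $n^0\to\infty$.*

In the example, ordinary scenarios lie well below $c$ and a cluster of losses lies just above it. The example satisfies BDM's assumptions for the Threshold estimator. The proof rests on strict inequalities, so sufficiently small perturbations in total variation also give inconsistency.

## 4. Asymptotic Analysis

**Assumption 2.** *Near zero, $\mu$ has a continuously differentiable density $p$, with $p(0)>0$ and $p'(0)\ne0$.*

Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$, and define

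$$\beta=2G-\frac{\pi^2}{24},\qquad \rho=\frac{24\beta}{\pi^2}=\frac{48G}{\pi^2}-1\approx3.455 .$$

**Theorem 3.** *Under Assumptions 1 and 2, as $g\to\infty$,*

$$a(g)\sim-\frac{\pi^2p'(0)}{24g^2},\qquad b(g)\sim\frac{\beta p'(0)}{g^2},\qquad \bar m(g)\sim2p(0)\,g\log g .$$

Thus $b(g)/a(g)\to-\rho$ for every such problem. Subtracting the estimated bias would multiply the true bias by about 4.45. Also, case (ii) of Theorem 1 applies whenever the common sign of $b$ on the initial levels is opposite to that of $p'(0)$.

To state the limit law, let $s=\operatorname{sgn}p'(0)$, let $\alpha_n=\frac1n\sum_{i\le n}\mathbb I_{\{\mu_i\ge0\}}$, and let

$$n_k(r)=\left(\frac{5k}{2p(0)\log k}\right)^{4/5}\left(\frac{r^2v_0}{4\beta^2p'(0)^2}\right)^{1/5}.$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $b$ has one strict sign on all levels. Then, with $r=1$, almost surely*

$$\frac n{n_k(r)}\to1,\qquad \sqrt{\frac n{v_0}}\,\hat B\to\frac{sr}2,\qquad \sqrt{\frac n{v_0}}\,(\hat\alpha-\alpha_n)\to-\frac{sr}{2\rho}. \tag{1}$$

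*Moreover,*

$$\sqrt{n_k(r)/v_0}\;(\hat\alpha-\alpha)\Rightarrow N\big(-sr/(2\rho),\,1\big). \tag{2}$$

By (4) below, the sign condition holds if $\mu$ has a density with $p(-u)>p(u)$ for all $u>0$. The theorem therefore covers BDM's Gaussian example.

The main difficulty is that recent scenarios form a backlog of lightly sampled ones. A backlog of only order $\sqrt n$ could shift the limit, and the algorithm selects it using the same noise that enters $\hat B$. Lemma 4 controls this selection.

## 5. A Guarded Adaptive Algorithm

The Guarded estimator allows any fixed $r>0$ and ends each epoch with one more step.

4. Keep sampling as in Step 3 until every scenario has at least $m^0$ samples and error margin at least $n^{1/5}$.

**Theorem 5.** *Under Assumption 1, the Guarded estimator satisfies $\hat\alpha\to\alpha$ almost surely. If Assumption 2 also holds, it satisfies (1) and (2). No sign condition on $b$ is required.*

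As a benchmark, consider the Threshold estimator with $g\to\infty$ and expected work at most $k$. Its MSE is $(v_0+o(1))/n+a(g)^2$. By Theorem 3, the best tuning has $g=k^{1/5+o(1)}$ and variance asymptotically four times the squared bias. The resulting MSE is asymptotic to $\frac54v_0/n_k(\rho)$. This tuning requires knowledge of $\alpha$, $p(0)$, and $p'(0)$.

For the adaptive estimators, *asymptotic MSE* means the second moment of the limit law, rescaled.

**Corollary 1.** *In the setting of Theorem 4, or of Theorem 5 with Assumption 2, let $\tilde\alpha=\hat\alpha+\hat B/\rho$. Then $(\tilde\alpha-\alpha)/\sqrt{\hat V}\Rightarrow N(0,1)$. Relative to the benchmark, the asymptotic MSEs of $\hat\alpha$ and $\tilde\alpha$ are, respectively,*

$$\Big(\frac\rho r\Big)^{2/5}\frac{4+(r/\rho)^2}5\qquad\text{and}\qquad\frac45\Big(\frac\rho r\Big)^{2/5}.$$

*Proof.* By (1), $\tilde\alpha-\alpha_n=o(n^{-1/2})$ and $n\hat V\to v_0$. Now use (2) and $n_k(r)\propto r^{2/5}$. ■

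The choice $r=\rho$ matches the benchmark with $\hat\alpha$ and improves on it by 20% with $\tilde\alpha$. By increasing $r$, the corrected estimator beats it asymptotically by any fixed factor.

For the original choice $r=1$, the MSE ratio is about 1.34. The number of scenarios is $\rho^{-2/5}\approx0.61$ times the optimal number. BDM observed that their algorithm sometimes takes too many inner samples. Their Table 1 gives the following ratios of "adaptive" to "optimal sequential."

| | Gaussian 10% | Gaussian 1% | Gaussian 0.1% | Put 10% | Put 1% | Put 0.1% |
|---|---|---|---|---|---|---|
| Scenarios | 1.03 | 0.52 | 0.54 | 0.59 | 0.51 | 0.54 |
| MSE | 1.0 | 1.6 | 1.5 | 1.6 | 1.6 | 2.0 |

Five of the six scenario ratios are near 0.61. The agreement is only suggestive, since those runs have 40 epochs and the put option samples are not normal.

## 6. Conclusion

Balancing estimated bias against variance can drive a simulation toward a zero of the bias estimate and hold it there. For the Adaptive estimator this can produce a large permanent error. A growing floor on the error margin prevents it, and under Assumption 2 a single universal constant corrects the calibration.

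We have not treated profiles $b$ that touch zero without changing sign, or that vanish or change sign during the initial samples, except through the Guarded estimator. We also have no useful estimate of the trap probability for small $n^0$ and long epochs. Non-normal samples and estimated variances remain open.

## References

F. J. Anscombe. Large-sample theory of sequential estimation. *Proceedings of the Cambridge Philosophical Society*, 48:600–607, 1952.

M. Broadie, Y. Du, and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 57(6):1172–1194, 2011. We follow the revision of December 13, 2010.

M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7(2):497–525, 2019.

M. B. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. *Management Science*, 56(10):1833–1848, 2010.

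H. Guiol, F. P. Machado, and R. B. Schinazi. A stochastic model of evolution. *Markov Processes and Related Fields*, 17(2):253–258, 2011.

A.-L. Haji-Ali, J. Spence, and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. *SIAM Journal on Numerical Analysis*, 60(4):2125–2149, 2022.

G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics*, 41:520–527, 1970.

J. N. Lyness. When not to use an automatic quadrature routine. *SIAM Review*, 25(1):63–87, 1983.

R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. *Advances in Neural Information Processing Systems*, 34, 2021.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4):1024–1033, 1992.

K. Zhang, G. Liu, and S. Wang. Bootstrap-based budget allocation for nested simulation. *Operations Research*, 70(2):1128–1142, 2022.

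## A. Proofs

### A.1. Preliminaries

Generate all scenarios and their infinite sample sequences in advance. A *boundary* is the start or end of an epoch. Let $\mathsf P_\mu$ be the law of one walk with drift $\mu$. Constants $C$ may depend on the problem and the algorithm parameters. Define

$$X_i(m)=\psi(m,S^{(i)}_m),\qquad Y_i(m)=\mathbb I_{\{S^{(i)}_m\ge0\}}-\mathbb I_{\{\mu_i\ge0\}},$$

with $X_i(0)=0$. Put $D=\sum_iX_i(m_i)=n\hat B$ and $v=n\hat V$. Note that $\sum_iY_i(m_i)=n(\hat\alpha-\alpha_n)$, and that one sample changes $D$ by at most one.

The letter $Z$ denotes either $X$ or $Y$, and $\zeta(g)=\mathsf EZ(T(g))$ is correspondingly $b(g)$ or $a(g)$. For $g\ge0$, let

$$\Omega(g,h)=\max_{T(g)\le m\le T(g+h)}|Z(m)-Z(T(g))|\le1 .$$

We use four facts about one walk.

*Exit times.* Let $j=\lceil(1+g)^2\rceil$. An increment over $j$ steps has absolute value below $2g$ with probability at most $0.96$. Hence $\mathsf P_\mu(T(g)>m^0+Jj)\le0.96^J$ for all $\mu$, and $\mathsf E_\mu T(g)^2\le C(1+g)^4$.

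*Continuity.* The density of $|S_m|$ given the past is at most one. Therefore

$$\mathsf E\,\Omega(g,h)\le\mathsf P\big(T(g)\ne T(g+h)\big)\le h\,\mathsf ET(g). \tag{3}$$

The same holds under each $\mathsf P_\mu$. In particular, $a$ and $b$ are continuous on $[0,\infty)$.

*Reflection.* A path stopped at $T=T(g)$ has likelihood ratio $e^{2\mu S_T}$ against its negative. So, for $\mu>0$,

$$\mathsf E_\mu X(T)=\mathsf E_\mu\big[\tanh(\mu|S_T|)\,\Phi(-|S_T|/T^\theta)\big]>0,\qquad \mathsf P_\mu(S_T<0)=\mathsf E_\mu\frac1{1+e^{2\mu|S_T|}}. \tag{4}$$

The function $\mu\mapsto\mathsf E_\mu Z(T)$ is odd.

*Overshoot.* Let $|\mu|\le1$. Given $T>m^0$, the path before $T$, and the side of exit, $|S_T|-g$ is the excess of a standard normal over a point $u\ge-1$. The normal hazard rate exceeds $1/4$ on $[-1,\infty)$. Thus the overshoot is stochastically smaller than an exponential variable with mean 4.

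Next consider Step 1. Since $k\ge n$,

$$n'>n\ \Longrightarrow\ |D|\le\tfrac r2\sqrt{nv}\,(1+\tau_e/n)^2, \tag{5}$$

$$|D|\le\tfrac r2\sqrt{nv}\,(1+\tau_e/n)^{-5/2}\ \Longrightarrow\ n'=n+\tau_e. \tag{6}$$

Call an epoch with $n'=n+\tau_e$ an *outer epoch*. Its Step 3 gives one sample to each new scenario and makes no margin step.

We have $nv\ge\frac n2\min(\bar\alpha,1-\bar\alpha)\ge|D|/2$. By (6),

$$|D|\le r^2(1+\tau_e)^{-5}/8\ \Longrightarrow\ \text{the epoch is outer}. \tag{7}$$

At a boundary, define the level $\gamma_i$ of scenario $i$ as follows. If $m_i<m^0$, it is $m_i-m^0$. Otherwise it is the largest margin at which any margin step has been made since scenario $i$ was created, or zero if there has been none. For the Guarded estimator, after the first epoch, take the maximum of this value and $n^{1/5}$.

**Lemma 1.** *The following hold for both estimators.*

*(i) Levels are nondecreasing in time, and $\gamma_1\ge\cdots\ge\gamma_n$.*

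*(ii) If $\gamma_i<0$, then $m_i=T_i(\gamma_i)$. If $0\le\gamma_i<g$, then $T_i(\gamma_i)\le m_i\le T_i(g)$.*

*(iii) Just before the first margin step at a margin of at least $g>0$, every scenario has $m_i=T_i(g)$.*

*(iv) Almost surely, $n\to\infty$.*

*Proof.* Older scenarios have witnessed more margin steps, and the tie rule keeps $\min(m_i,m^0)$ nonincreasing in $i$. This gives (i).

At a margin step, every existing scenario has margin at least that of the scenario sampled. A scenario cannot pass $T_i(g)$ without a margin step at a margin of at least $g$. These observations, and Step 4, give (ii) and (iii).

Suppose $n$ were eventually constant. Each $|S_m^{(i)}|$ tends to infinity with $m$, so every scenario would be sampled infinitely often. Then $D\to0$, contradicting (7). ■

**Lemma 2.** *Fix $\Gamma<\infty$. Almost surely,*

$$\sum_{i\in I}\big(Z_i(m_i)-\zeta(\gamma_i)\big)=o(n),$$

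*uniformly over boundaries and intervals $I$ of scenarios with levels at most $\Gamma$.*

*Proof.* Divide the levels up to $\Gamma$ into the negative levels and finitely many cells $[g,g+h)$. The scenarios in one cell form an interval. For these scenarios,

$$|Z_i(m_i)-Z_i(T_i(g))|\le\Omega_i(g,h),\qquad|\zeta(\gamma_i)-\zeta(g)|\le\mathsf E\,\Omega(g,h)\le Ch .$$

By the strong law, centered sums of bounded i.i.d. variables over subintervals of $\{1,\ldots,n\}$ are uniformly $o(n)$. The total error is thus at most $Chn+o(n)$. Let $h\to0$. ■

### A.2. Consistency and the Trap

**Proof of Theorem 1.** By symmetry, assume that $b>0$ on the levels $g\le0$. Put $\gamma^*=\infty$ if $b$ has no zero.

*Step 1: for $0<g<\gamma^*$, only $o(n)$ scenarios have level below $g$, almost surely.*

Levels increase with time, and an epoch adds at most $\tau_e$ scenarios. It therefore suffices to consider boundaries at which scenarios are about to be added. There $|D|\le C\sqrt n$ by (5).

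Let $j<n$ be the number of scenarios with level at least $g$. If $j>0$, consider the last margin step at a margin of at least $g$. Exactly $j$ scenarios existed then, and at most one of them has been sampled since. When scenario $j+1$ was created, (5) gave $|D|\le C\sqrt j$. Hence at the present boundary

$$\Big|\sum_{i\le j}X_i(m_i)\Big|\le C\sqrt j+1 .$$

It follows that $\sum_{i>j}X_i(m_i)\le C\sqrt n$, and this also holds if $j=0$. By Lemma 2 the sum is at least $(n-j)\min_{g'\le g}b(g')-o(n)$. So $n-j=o(n)$.

*Step 2: part (i).* Step 1 and the strong law give, for every $g$,

$$\limsup\frac1n\sum_i|Z_i(m_i)|\le\mathsf E\sup_{m\ge T(g)}|Z(m)| .$$

Almost surely $Z(m)\to0$ and $T(g)\to\infty$. The right side therefore tends to zero as $g\to\infty$. Since $\alpha_n\to\alpha$, part (i) follows.

*Step 3: a sufficient condition for the trap.* Now let $b(\Gamma)<0$. Call a walk positive if it always stays above zero, and negative if it always stays below. Both types have probability at least some $q\in(0,1/2]$. Consider these conditions for all $n\ge N$:

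- (a) At least $qn/2$ of the first $n$ walks are of each type.
- (b) $\sum_{i\le n}X_i(T_i(\Gamma))\le n^{1/4}$.
- (c) $\sum_{n<i\le n''}X_i(1)\ge-n^{1/4}$ for every $n''>n$.

Condition (a) gives $v\ge q/8$, whatever the allocation. Take $N$ so large that $N^{1/4}\ge\tau_e+1$ and, for $n\ge N$, the inequality $|D|\le3n^{1/4}$ then forces an outer epoch by (6).

Suppose that (a)–(c) hold, and that some boundary has $N$ scenarios, $D\ge-1$, and no earlier margin step. We claim that $D\ge-2n^{1/4}$ at all later boundaries.

Argue by induction. If $D<-1$ at a boundary, return to the last boundary with $D\ge-1$. One epoch after it, $D\ge-1-\tau_e$. All subsequent epochs up to the present are outer, by the induction hypothesis. By (c), they lower $D$ by at most $n^{1/4}$ in total. This proves the claim.

Suppose that a margin step were ever made at a margin of at least $\Gamma$. By Lemma 1(iii) and (b), the epoch containing the first such step would start with

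$$-2n^{1/4}\le D\le(n+\tau_e)^{1/4}+\tau_e\le3n^{1/4}.$$

It would be an outer epoch, a contradiction. Thus all levels stay below $\Gamma$.

*Step 4: the probability of the trap.* For i.i.d. variables in $[-\frac12,\frac12]$ with mean $d>0$, Hoeffding's lemma makes $\exp(-8d\cdot\text{partial sum})$ a supermartingale. The partial sums therefore reach $-x$ with probability at most $e^{-8dx}$.

This bound, Hoeffding's inequality, and a union bound show that (a)–(c) hold with probability tending to one as $N\to\infty$. Take $N=n^0$. Since $b(0)>0$, the initial value of $D$ is nonnegative with probability tending to one.

For a fixed $n^0$, take $N=n^0+J\tau_e$ with $J$ large. Choose $A\ge\Gamma$ with $N\Phi(-A)\le(1+\tau_e)^{-5}/8$. Condition on the event

$$(-1)^iS^{(i)}_m\ge A\sqrt m\qquad\text{for all }i\le N,\ m\ge1,$$

which has positive probability. By (7), the first $J$ epochs are outer and end with $|D|\le1$. The first $N$ walks alternate in type and contribute at most one to the sum in (b). The later walks are independent of the conditioning. The same bounds show that (a)–(c) have conditional probability tending to one as $J\to\infty$.

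*Step 5: the limit points.* In the trap, $m_i\le T_i(\Gamma)$ for all $i$, which gives the bound on $k/n$. Lemma 2 gives

$$\hat\alpha-\alpha=\frac1n\sum_ia(\gamma_i)+o(1).$$

By Step 1, the limit points lie in the interval $a([\gamma^*,\Gamma])$. Lemma 2 and the claim in Step 3 also give $\frac1n\sum_ib(\gamma_i)\ge-o(1)$. If $b<0$ on $(\gamma^*,\Gamma]$, this and Step 1 force the levels to concentrate at $\gamma^*$. ■

### A.3. The Inconsistent Example

**Proof of Theorem 2.** Write $K_g(\mu)=\mathsf E_\mu X(T(g))$ and $\lambda=\eta/2$. First let $\mu=\lambda/\Gamma$ with probability $\alpha$ and $\mu=-M$ otherwise. Then

$$b(g)=\alpha K_g(\lambda/\Gamma)-(1-\alpha)K_g(M).$$

We claim that $M$ can be chosen so that $b(\Gamma)>0$ for all large $\Gamma$.

If $\theta=1/2$, any $M>0$ works. Indeed $K_\Gamma(M)\to0$, while Donsker's theorem and (4) give $K_\Gamma(\lambda/\Gamma)$ a positive limit.

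If $\theta=0$, the overshoot fact shows that, under drift $\lambda/\Gamma$, the overshoot is at most $1/\Gamma$ with probability at least $c_1/\Gamma$ for large $\Gamma$. Since $\Phi(-\Gamma-1/\Gamma)/\Phi(-\Gamma)\to e^{-1}$, (4) yields

$$K_\Gamma(\lambda/\Gamma)\ge c_2\tanh(\lambda)\,\Phi(-\Gamma)/\Gamma .$$

Here $c_1,c_2>0$ are absolute constants.

Under drift $M$, the density of $S_{T(\Gamma)}$ at $y\ge\Gamma$ is at most $\sum_{m\ge1}m^{-1/2}\phi((y-mM)/\sqrt m)$. As a function of real $m>0$, the summand is unimodal, has integral $1/M$, and has a maximum tending to zero as $y\to\infty$. So, for large $\Gamma$,

$$K_\Gamma(M)\le\frac2M\int_\Gamma^\infty\Phi(-y)\,dy\le\frac{2\Phi(-\Gamma)}{M\Gamma}.$$

A sufficiently large $M$ proves the claim.

Next choose $g_0$ with $e^{-2Mg_0}<\alpha\eta/2$. The overshoot fact gives $\mathsf E_\mu|S_{T(g)}|\le g^++C$ for $|\mu|\le1$. By (4), $K_g(\lambda/\Gamma)\to0$ uniformly in $g\le g_0$. On those levels $K_g(M)$ has a positive minimum. Hence, for large $\Gamma$, we have $b<0$ on all levels $g\le g_0$, and so $\gamma^*>g_0$.

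For $g_0\le g\le\Gamma$, (4) and $(1+e^{2x})^{-1}\ge(1-x)/2$ give

$$a(g)\le-\alpha\Big(\frac12-\frac{\lambda(\Gamma+C)}{2\Gamma}\Big)+e^{-2Mg_0}<-\alpha\Big(\frac12-\eta\Big)$$

when $\Gamma\ge C$.

Fix such a $\Gamma$. The Kullback–Leibler divergence between $\mathsf P_\mu$ and $\mathsf P_{\mu'}$ up to time $T(\Gamma)$ is at most $C(\mu-\mu')^2$. By Pinsker's inequality, $K_g(\mu)$ and $\mathsf P_\mu(S_{T(g)}\ge0)$ are continuous in $\mu$, uniformly in $g\le\Gamma$.

We may therefore replace the two atoms by normal distributions of small variance, adjusting the weights to preserve $\alpha$. All the strict inequalities persist. Apply Theorem 1(ii). ■

### A.4. Asymptotic Profiles

From now on, $\theta=1/2$.

**Lemma 3.** *Under Assumptions 1 and 2, for large $g$ and $0<h\le g$,*

$$\mathsf E|Z(T(g))|\le\frac{C\log^2g}g,\qquad \mathsf E\,\Omega(g,h)\le\frac{Ch\log^5g}{g^2}+\frac C{g^3}.$$

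*Further, $\mathsf E_\mu|Z(T(g))|\le Cg^{-3}$ uniformly over $|\mu|\ge8\log^2g/g$.*

*Proof.* Put $\ell=\log g$, $T=T(g)$, and $T'=T(g+h)$. Uniformly in $\mu$, outside an event of probability $O(g^{-3})$, we have $T'\le g^3$ and $|S_m-\mu m|\le\ell\sqrt m$ for all $m\le g^3$. On this good event, $g\le|\mu|T+\ell\sqrt T$, so

$$T\ge\min\{g/(2|\mu|),\ g^2/(4\ell^2)\}. \tag{8}$$

If $|\mu|\ge8\ell^2/g$, then (8) gives $|\mu|\sqrt T\ge2\ell$. Hence $\operatorname{sgn}(\mu)S_m/\sqrt m\ge\ell$ and $|Z(m)|\le\Phi(-\ell)$ for $T\le m\le T'$. The remaining drifts have probability $O(\ell^2/g)$. This proves the first and last assertions. It remains to show, for $|\mu|<8\ell^2/g$, that

$$\mathsf E_\mu\Omega(g,h)\le Ch\ell^3/g+Cg^{-3}. \tag{9}$$

For these drifts, (8) gives $T\ge g^2/(16\ell^2)$ on the good event.

Negating both the path and the drift leaves $\Omega$ unchanged, so we may give $\mu$ a fair random sign. The next increment then has conditional mean $|\mu|\tanh(|\mu|S_m)$, which has the sign of $S_m$.

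Condition on the path up to $T$, taking $S_T>0$ by symmetry. Assume $S_T<g+h$, since otherwise $\Omega=0$. The overshoot $R=|S_{T'}|-g-h$ has bounded first and second moments. As $S_m^2-m$ is a submartingale,

$$\mathsf E(T'-T)\le\mathsf ES_{T'}^2-g^2\le C(1+h)g .$$

The process $U_m=g+h-S_m$ is a supermartingale while $S_m>0$. Let $\Delta=\max_{T\le m\le T'}U_m$. Stopping at $T'$ or on reaching $x$ gives

$$x\,\mathsf P(\Delta\ge x)\le h+\mathsf ER,\qquad0<x\le g+h .$$

Consequently $\mathsf E\min(\Delta,g+h)\le C(1+h)\ell$.

If $\Delta<g+h$, the walk keeps its sign and $|S_m-S_T|\le\Delta+R$. The functions $\phi(x)$ and $|x|\phi(x)$ are bounded by one, so in all cases

$$\Omega\le\mathbb I_{\{\Delta\ge g+h\}}+\frac{\min(\Delta,g+h)+R}{\sqrt T}+\frac{T'-T}T .$$

When $T\ge g^2/(16\ell^2)$, the conditional mean is at most $C(1+h)\ell^2/g$. This proves (9) for $h\ge1$.

For $h<1$ it suffices to show that $\mathsf P_\mu(|S_T|<g+h)\le Ch\ell$. Exit at time $m^0$ contributes at most $h$. At a later step, let $u\ge-1$ be the distance from the conditional mean of the next position to a given barrier.

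If $u\le\ell$, the normal hazard rate on $[u,u+h]$ is at most $\ell+2$. The chance of landing within $h$ beyond that barrier is then at most $(\ell+2)h$ times the chance of crossing it. If $u>\ell$, the chance is at most $h\phi(\ell)$. Summing over steps and barriers gives

$$\mathsf P_\mu(|S_T|<g+h)\le h+(\ell+2)h+2h\phi(\ell)\,\mathsf E_\mu T\le Ch\ell .\qquad■$$

**Proof of Theorem 3.** Choose $\delta\le1$ such that $p$ is continuously differentiable on $[-\delta,\delta]$. Put $H_g(u)=\mathsf E_{u/g}Z(T(g))$. By oddness and Lemma 3,

$$g^2\zeta(g)=\int_0^{\delta g}H_g(u)\,g\,[p(u/g)-p(-u/g)]\,du+o(1).$$

For $Z=Y$, (4) gives $|H_g(u)|\le e^{-2u}$. For $Z=X$, let $m=\lceil2g^2/u\rceil\le3g^2/u$. For large $g$,

$$|H_g(u)|\le\Phi(-g/\sqrt m)+\mathsf P_{u/g}(S_m<g)\le2\Phi(-\sqrt{u/3}).$$

By Donsker's theorem, $(T(g)/g^2,S_{T(g)}/g)$ converges to the exit time $\xi$ and exit point of Brownian motion with drift $u$ from $(-1,1)$. So $H_g$ has a pointwise limit $H$. Dominated convergence gives

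$$g^2\zeta(g)\to2p'(0)\int_0^\infty uH(u)\,du .$$

For $Z=Y$, we have $H(u)=-(1+e^{2u})^{-1}$, and $2\int_0^\infty uH(u)\,du=-\pi^2/24$.

For $Z=X$, a change of measure to zero drift gives

$$H(u)=\sinh(u)\,\mathsf E_0\big[e^{-u^2\xi/2}\Phi(-\xi^{-1/2})\big].$$

We use the following identities:

$$2\int_0^\infty u\sinh(u)e^{-u^2\xi/2}du=\sqrt{2\pi}\,\xi^{-3/2}e^{1/(2\xi)},$$

$$\sqrt{2\pi/\xi}\;e^{1/(2\xi)}\Phi(-\xi^{-1/2})=\int_0^\infty e^{-x-x^2\xi/2}dx,$$

$$\xi^{-1}e^{-x^2\xi/2}=\int_x^\infty ye^{-y^2\xi/2}dy,\qquad\mathsf E_0e^{-y^2\xi/2}=\operatorname{sech}y .$$

Together with Tonelli's theorem, they give

$$2\int_0^\infty uH(u)\,du=\int_0^\infty y(1-e^{-y})\operatorname{sech}y\,dy=2G-\frac{\pi^2}{24}.$$

Finally, Lorden (1970) bounds the mean overshoot of a walk with positive drift by the second moment of a step divided by its mean. Applying this from time $m^0$, and using Wald's identity and reflection, we obtain

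$$\frac{g\tanh(g|\mu|)}{|\mu|}\le\mathsf E_\mu T(g)\le m^0+1+\frac1{\mu^2}+\frac{g+\sqrt{m^0}}{|\mu|}.$$

For $|\mu|\le1/g$, use $\mathsf E_\mu T(g)\le Cg^2$ instead. Integration gives $\bar m(g)\sim2p(0)g\log g$. ■

### A.5. The Limit Law

Let $w(g)=(1+g^+)^{-2}$. The next lemma sharpens Lemma 2.

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. Almost surely, at every boundary with $n$ sufficiently large and $\gamma_1\le n^{1/4}\log n$,*

$$\Big|\sum_{i\le n}\big(Z_i(m_i)-\zeta(\gamma_i)\big)\Big|\le\eta\sum_{i\le n}w(\gamma_i)+n^{0.45}.$$

*Proof.* Let $\chi_i$ be i.i.d. with $|\chi_i|\le1$ and $\mathsf E\chi_i^2\le Vw$, where $V\ge1$. Bernstein's inequality shows that, for a fixed interval $I$, with probability at least $1-2n^{-5}$,

$$\Big|\sum_{i\in I}(\chi_i-\mathsf E\chi_i)\Big|\le C\sqrt{|I|Vw\log n}+C\log n\le\eta w|I|+C_\eta V\log n. \tag{10}$$

We apply this to fewer than $n$ families of variables. By Borel–Cantelli, it holds almost surely for all large $n$, all these families, and all intervals $I\subseteq\{1,\ldots,n\}$.

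Partition the levels into the negative levels and fine cells $[g,g+h)$ with $h=\log^{-6}n$. There are $O(n^{1/4}\log^7n)$ cells. For large $n$, every such cell satisfies

$$\mathsf E\,\Omega(g,h)\le\eta w(g).$$

This follows from Lemma 3 when $g$ exceeds a constant depending on $\eta$, and from (3) otherwise.

The scenarios in a cell form an interval. Apply (10) to $\Omega_i(g,h)$ with $V=1$. Replacing $Z_i(m_i)-\zeta(\gamma_i)$ by $Z_i(T_i(g))-\zeta(g)$ then costs at most

$$C\eta\sum_iw(\gamma_i)+O(n^{1/4}\log^8n).$$

Next put $h'=n^{1/8}$ and $g'=h'\lfloor g/h'\rfloor$. Write $Z(T(g))=\chi'+\chi''$, where $\chi'=Z(T(g'))$ if $g\ge h'$ and $\chi'=0$ otherwise. Lemma 3 gives, for large $n$,

$$\mathsf E(\chi'')^2\le n^{1/8}\log^6n\cdot w(g),\qquad\mathsf E(\chi')^2\le n^{1/4}\log^4n\cdot w(g').$$

Apply (10) to $\chi''$ on each fine cell. Apply it to $\chi'$ on each of the $O(n^{1/8}\log n)$ groups with a common $g'\ge h'$; these groups are also intervals. In each application the weight is at most $Cw(\gamma_i)$ for every scenario involved.

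The total error is at most $C\eta\sum_iw(\gamma_i)+O(n^{3/8}\log^{14}n)$. Rescale $\eta$. ■

**Proof of Theorems 4 and 5.** For the Guarded estimator, all levels are at least $n^{1/5}$. Step 2 of Section A.2 therefore proves consistency under Assumption 1 alone. In both theorems we now have $v\to v_0$ almost surely.

Impose Assumption 2, and take $p'(0)>0$ by symmetry. Define

$$g_n=\left(\frac{4\beta^2p'(0)^2n}{r^2v_0}\right)^{1/4},\qquad\text{so that}\qquad nb(g_n)\sim\frac r2\sqrt{nv_0}.$$

Theorem 3 gives $|a|,|b|\le Cw$. It also gives $b\ge w/C$ on all levels that occur for large $n$. This uses the sign condition in Theorem 4 and the floor $n^{1/5}$ in Theorem 5.

*Step 1: $\gamma_1\le(1+o(1))g_n$ almost surely.*

Fix $\epsilon>0$. Let $n$ run through $\lceil(1+\epsilon)^J\rceil$, $J\ge1$, and put $g=(1+\epsilon)g_n$. The Hájek–Rényi inequality and Lemma 3 give

$$\mathsf P\left(\max_{j\le n}\frac1{\sqrt j}\Big|\sum_{i\le j}\big(X_i(T_i(g))-b(g)\big)\Big|\ge x\right)\le\frac{\operatorname{Var}X(T(g))}{x^2}\sum_{j\le n}\frac1j\le\frac{C\log^3n}{x^2n^{1/4}} .$$

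The maximum therefore tends to zero almost surely along this sequence.

Suppose that, for infinitely many such $n$, the first margin step at a margin of at least $g$ is made with $j\le n$ scenarios present. Then $j\to\infty$, because only finitely many steps are made with a bounded number of scenarios. By Lemma 1(iii), just before that step,

$$|D|\le\big((1+\epsilon)^{-2}+o(1)\big)\tfrac r2\sqrt{jv_0}.$$

The step does not belong to Step 4 of the algorithm, since $g>j^{1/5}$. Both $D$ and the number of scenarios were thus within $\tau_e$ of their present values at the start of the epoch. By (6) the epoch is outer, a contradiction.

Interpolating by monotonicity and letting $\epsilon\to0$ proves the claim.

*Step 2: for each $\epsilon\in(0,1)$, almost surely*

$$\sum_{i:\,\gamma_i\le(1-\epsilon)g_n}w(\gamma_i)=o(\sqrt n). \tag{11}$$

First consider a boundary at which scenarios are about to be added. By (5), $D\le(1+o(1))nb(g_n)$. Lemma 4, with $\eta$ arbitrary, and $w\le Cb$ then give

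$$\sum_ib(\gamma_i)\le(1+o(1))\,nb(g_n).$$

By Step 1 and Theorem 3, every term is at least $(1-o(1))b(g_n)$. A term with $\gamma_i\le(1-\epsilon)g_n$ is at least $b(g_n)+c_\epsilon w(\gamma_i)$, for some $c_\epsilon>0$. This proves (11) at these boundaries.

At any other boundary, return to the last boundary at which scenarios were added, and use (11) there with $\epsilon/2$. Since then, levels have not decreased and at most $\tau_e$ scenarios have appeared. Hence (11) holds at all boundaries.

*Step 3: the limits.* By (11), only $o(n)$ scenarios have level at most $(1-\epsilon)g_n$. Steps 1 and 2, with Theorem 3, give

$$\sum_iw(\gamma_i)=O(\sqrt n),\qquad\sum_i\zeta(\gamma_i)\sim n\zeta(g_n).$$

Lemma 4 now yields $D\sim nb(g_n)$ and $n(\hat\alpha-\alpha_n)\sim na(g_n)$. These are the last two limits in (1).

By Lemma 1, the total number of samples at a boundary eventually lies between

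$$\sum_{i\le(1-\epsilon)n}T_i\big((1-\epsilon)g_n\big)\qquad\text{and}\qquad\sum_{i\le n}T_i\big((1+\epsilon)g_n\big).$$

Since $\mathsf ET(g)^2\le C(1+g)^4$, each sum has variance $O(n^{-1/2})$ relative to its squared mean. Apply Chebyshev's inequality along geometric subsequences, interpolate by monotonicity, and let $\epsilon\to0$. The total is almost surely asymptotic to $2p(0)\,ng_n\log g_n$.

Totals at consecutive boundaries are therefore asymptotically equal, so the same expression is asymptotic to the budget $k$. As $\log g_n\sim\frac15\log k$, we obtain $n/n_k(r)\to1$.

Finally, Anscombe's (1952) theorem preserves the central limit theorem for i.i.d. sums at a random index whose ratio to a divergent deterministic sequence tends to one. Thus $\sqrt{n_k(r)/v_0}\,(\alpha_n-\alpha)\Rightarrow N(0,1)$. Combining this with (1) gives (2). ■
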